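# HandoffDFL: Minimax-Optimal Gradient Complexity for Personalized Learning on Balanced, Neighbor-Aligned Overlays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized decentralized federated learning (PDFL), each client seeks a stationary point of its own objective. The convergence theorem of SemanticDFL assumes that a client's gradient is within $\zeta$ of the *average* gradient of its $K$ neighbors. It has an error floor of order $\zeta^2$, and it obtains a $K$-fold variance reduction by computing $K$ times as many gradients. We determine the best possible use of this kind of alignment for $L$-smooth nonconvex objectives with initial gap $\Delta$ and noise variance $\sigma^2$. We assume that alignment holds uniformly in the model and that the overlay is balanced, meaning that every client lies in exactly $K$ neighbor sets. With $T$ expected gradient evaluations per client, our protocol attains a client-averaged squared gradient norm of order

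$$\min_{1\le R\le K}\left\{\frac{L\Delta}{RT}+\sqrt{\frac{L\Delta\sigma^2}{RT}}+R(R-1)\zeta^2\right\}.$$

This bound has no floor, saves up to a factor $K$ in computation, and has an intermediate regime $(\zeta L\Delta\sigma^2/T)^{2/5}$. For $T\ge\max\{K,K^3\sigma^2/(L\Delta)\}$, we prove a matching lower bound for all randomized algorithms, in the worst case over overlays and dimensions. Without balance, collaboration can be useless even when $\zeta=0$.

Additional Key Words and Phrases: personalized federated learning, decentralized learning, nonconvex optimization, oracle complexity

## 1 Introduction

PDFL lets clients with different data train individual models with help from selected peers. Dogani et al. [1] select these peers through a semantic overlay. Their Theorem 1 analyzes a surrogate update in which $K$ neighbors evaluate gradients at the requester's model. After $t$ rounds, with full fan-in and a tuned step size, its proof bounds the expected squared gradient norm by

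$$O\left(\frac{L\Delta}{t}+\sqrt{\frac{L\Delta\sigma^2}{Kt}}+\zeta^2\right). \tag{1}$$

**Challenges.** Three obstacles stand between (1) and a gain for the whole network.

- *Computation.* When all clients run the surrogate, each evaluates $T=Kt$ gradients on average. The middle term becomes $\sqrt{L\Delta\sigma^2/T}$, which a client already achieves alone.
- *Weak similarity.* Only the neighbor average is aligned. Individual neighbors may differ greatly, and no two clients need share an approximate stationary point.
- *The floor.* The last term remains however long training runs.

**Our Proposal.** Alignment of the average has one useful consequence: a model with low loss for a client also has low loss, on average, for its neighbors. In *HandoffDFL*, a random $1/K$ fraction of the clients trains in each stage, and their neighbors pull the results as warm starts. Each client finishes with one local run. A sequence of $R$ such runs pays for the initial gap only once.

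**Our Contribution.** We characterize the minimax error under uniform neighbor-average alignment on balanced overlays, up to universal constants, once $T\ge\max\{K,K^3\sigma^2/(L\Delta)\}$. To our knowledge, this is also the first guarantee that reduces the network's total nonconvex gradient complexity using neighbor-average alignment as its only similarity assumption.

**Our Findings.** Let $\Phi(n)=L\Delta/n+\sqrt{L\Delta\sigma^2/n}$ be the rate of SGD with $n$ samples. Under Assumptions 1–4 we prove the following.

- **A faster rate without a floor.** The client-averaged error is $O(\min_{R\le K}\{\Phi(RT)+R(R-1)\zeta^2\})$, and only models are exchanged (Theorem 1).
- **Optimality.** For the budgets above, no algorithm does better in the worst case, and balance cannot be dropped (Theorem 2).
- **Rounds and individual clients.** With bounded gradients, a variant divides the variance in (1) by a further factor $R\lesssim K/\log(NKt)$, using the same rounds and per-round computation. Its floor is $O(R^2\zeta^2)$ (Proposition 1). If every client's mismatch is at most $\zeta$, another variant guarantees accuracy for every client (Proposition 2).

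## 2 Background and Related Work

### 2.1 Preliminaries

There are $N$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$, infima $F_i^\star$, and common initial model $0$. Write $\overline{\mathbb E}X_i=\frac1N\sum_i\mathbb EX_i$. The error of outputs $\hat w_1,\dots,\hat w_N$ is

$$\mathcal E=\overline{\mathbb E}\,\|\nabla F_i(\hat w_i)\|^2 .$$

### 2.2 Related Work

**Helpers serving one target.** Chayti et al. [2], Philippenko et al. [3], and Kiselman and Levy [4] weight or correct gradients that helpers evaluate at a target's model. Serving every client in this way multiplies the computation, as in (1).

**Serving all clients.** The closest work in aim is Even et al. [5], who give algorithms and sample lower bounds for convex problems with pairwise dissimilarity bounds. The nonconvex guarantees of Werner et al. [6] and Hashemi et al. [7] assume clusters with shared stationary points. Labbi et al. [8] combine personalization and speedup for linear stochastic approximation.

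**Borrowed techniques.** Passing models between peers appears in random-walk optimization [9] and gossip learning [10], and adapting a shared warm start is standard [11]. We use the SGD analysis of [12, 13] and regularization for small gradients [14]. Our lower bound uses the chain function and random embedding of Carmon et al. [15] and the Bernoulli masking of Arjevani et al. [16].

**Beyond state-of-the-art.** We need no convexity, clusters, pairwise closeness, or Hessian similarity. The new ingredients are the amortization of descent across different objectives and an aligned instance in which each client must solve a separate hard problem.

### 2.3 Motivation & Open Challenges

Permanent coupling to dissimilar neighbors causes bias. Theorem 2 of [1] shows this for strongly convex losses and small coupling, and an elementary argument removes both restrictions.

Let $\mathbf w$ be stationary for $\sum_iF_i(w_i)+\gamma\sum_{\{i,j\}\in E}\|w_i-w_j\|^2$, and let $\mathbf w^\star$ stack stationary points of the $F_i$. Let $\lambda_2$ be the algebraic connectivity, and let $\perp$ remove the consensus component. Stationarity and smoothness give $2\gamma\lambda_2\|\mathbf w_\perp\|\le L\|\mathbf w-\mathbf w^\star\|$. By the triangle inequality,

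$$\|\mathbf w-\mathbf w^\star\|\ge\frac{2\gamma\lambda_2}{L+2\gamma\lambda_2}\|\mathbf w^\star_\perp\|.$$

We therefore use neighbors' models only as starting points.

### 2.4 Scope and Limitations

Our setting is more restrictive than that of [1] in three respects. The overlay is balanced. A retrieved set must be aligned at all models, whereas the ideal set in [1] may vary with the model. Finally, clients wait for replies, so delays cost time and permanent losses are not modeled.

Theorem 1 counts gradient evaluations, and its stages are sequential. Section 4.3 treats rounds. Tuning uses $L,\Delta,\sigma,\zeta$. The lower bound uses high dimension and up to $K^{O(\log K)}$ clients, so particular overlays may allow better rates.

## 3 HandoffDFL

The parameters are integers $1\le R\le K$ and $J\ge1$, a step size $\eta$, and the weight decay

$$\mu=R(R-1)\zeta^2/\Delta .$$

If $\mu>L$, all clients output $0$. Otherwise, a *run* of client $i$ consists of $J$ steps $w\leftarrow w-\eta(g_i(w)+\mu w)$, where $g_i$ is its own stochastic gradient. Set $v_i^{(1)}=0$.

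**Handoff stages.** For $r=1,\dots,R-1$:

1. The overlay supplies neighbor sets $S_i^{(r)}$.
2. Each client becomes active independently with probability $1/K$.
3. Each active client $i$ performs a run from $v_i^{(r)}$ and offers its last iterate to the members of $S_i^{(r)}$.
4. Each client $j$ that has offers pulls one uniformly at random and calls it $v_j^{(r+1)}$. The others set $v_j^{(r+1)}=v_j^{(r)}$.

**Final run.** Client $i$ draws $r$ uniformly from $\{1,\dots,R\}$ and performs a fresh run from $v_i^{(r)}$. It outputs one of the iterates $0,\dots,J-1$, chosen uniformly.

Each client evaluates $J(1+(R-1)/K)\le2J$ gradients in expectation and downloads at most $R-1$ models.

## 4 Theoretical Analysis

### 4.1 Setup and assumptions

**Assumption 1 (Objectives).** Each $F_i$ is $L$-smooth, and $\frac1N\sum_i(F_i(0)-F_i^\star)\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Noise).** Each evaluation uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

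**Assumption 3 (Balance).** In each stage, every neighbor set has size $K$ and every client lies in exactly $K$ sets. A client may list itself. The sets may depend on all earlier stages.

**Assumption 4 (Neighbor-average alignment).** In each stage, $\overline{\mathbb E}\,\zeta_{i,r}^2\le\zeta^2$, where

$$\zeta_{i,r}=\sup_w\Big\|\nabla F_i(w)-\frac1K\sum_{j\in S_i^{(r)}}\nabla F_j(w)\Big\|.$$

Every undirected $K$-regular graph is balanced. Assumption 4 also covers retrieval errors. If gradients are bounded by $G$, replacing a fraction $\alpha$ of a set raises its mismatch by at most $2\alpha G$ [1, Lemma 1].

### 4.2 Convergence through amortized descent

Let $V_i=F_i-F_i^\star+\Omega$, where $\Omega\ge0$ is a common $L$-smooth regularizer. In this section $\Omega(w)=\frac\mu2\|w\|^2$.

For the analysis, let *every* client perform a run from $v_i^{(r)}$, for each $r\le R$. Call its iterates $w_{i,r,k}$ and its last iterate $\tilde w_{i,r}$. For active clients this is the actual run. Given the past and the neighbor sets, these runs are independent of the activation coins and pull choices of stage $r$. Put

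$$P_r=\overline{\mathbb E}\,V_i(v_i^{(r)}),\qquad \rho=1-(1-1/K)^K\ge1-1/e.$$

**Lemma 1 (One step).** *Let $g$ have mean $\nabla V_i(w)+b$ and variance at most $\nu^2$. If $\eta\le1/(2L)$, then*

$$\mathbb EV_i(w-\eta g)\le V_i(w)-\tfrac\eta2\|\nabla V_i(w)\|^2+\tfrac\eta2\|b\|^2+L\eta^2\nu^2.$$

*Proof.* Write $u=\nabla V_i(w)$. Since $V_i$ is $2L$-smooth, the expected change is at most $-\eta\langle u,u+b\rangle+L\eta^2(\|u+b\|^2+\nu^2)$. Use $L\eta\le1/2$ and expand. □

**Lemma 2 (A handoff preserves progress).** *For $r<R$,*

$$P_{r+1}\le(1-\rho)P_r+\rho\,\overline{\mathbb E}\big[V_i(\tilde w_{i,r})+\zeta_{i,r}\|\tilde w_{i,r}\|\big].$$

*Proof.* Exactly $K$ clients list $j$. By symmetry, $j$ pulls from each with probability $\rho/K$, independently of the runs. Hence

$$P_{r+1}=(1-\rho)P_r+\rho\,\overline{\mathbb E}\Big[\frac1K\sum_{j\in S_i^{(r)}}V_j(\tilde w_{i,r})\Big].$$

The function $B_i=\frac1K\sum_{j\in S_i^{(r)}}V_j-V_i$ is $\zeta_{i,r}$-Lipschitz, because $\Omega$ cancels. Thus $B_i(w)\le B_i(0)+\zeta_{i,r}\|w\|$. Balance gives $\sum_iB_i(0)=0$. □

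**Lemma 3 (Amortization).** *Suppose nonnegative numbers satisfy $D_r\le P_r+a$ for $r\le R$, and*

$$P_{r+1}\le(1+1/R)(P_r-\rho D_r+a+\kappa)\qquad(r<R).$$

*Then $\max_r(P_r+a)$ and $\rho\sum_{r\le R}D_r$ are both at most $e\,(P_1+Ra+(R-1)\kappa)$.*

*Proof.* Let $\theta_r=(1+1/R)^{1-r}\in[1/e,1]$. Multiplying the recursion by $\theta_{r+1}$ and summing gives

$$\theta_r(P_r+a)+\rho\sum_{s<r}\theta_sD_s\le P_1+ra+(r-1)\kappa .$$

This proves the first claim. For the second, take $r=R$ and use $\rho D_R\le P_R+a$. □

The next lemma allows biased estimators, which Section 4.3 needs.

**Lemma 4 (Error of the final run).** *Suppose each step uses an estimator of $\nabla F_i$ with conditional variance at most $\nu^2$ and conditional bias $b_i$ satisfying $\overline{\mathbb E}\|b_i\|^2\le\beta^2$. Put $a=J(\eta\beta^2/2+L\eta^2\nu^2)$. If $\eta\le1/(2L)$ and $Ra\le\Delta/2$, then*

$$\mathcal E\le\frac{35\Delta}{\eta RJ}+22R(R-1)\zeta^2 .$$

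*Proof.* If $\mu>L$, smoothness gives $\mathcal E\le2L\Delta\le2R(R-1)\zeta^2$. Assume $\mu\le L$, and define

$$D_r=\frac\eta2\sum_{k<J}\overline{\mathbb E}\|\nabla V_i(w_{i,r,k})\|^2 .$$

Lemma 1 yields

$$\overline{\mathbb E}V_i(w_{i,r,k})\le P_r+a,\qquad 0\le\overline{\mathbb E}V_i(\tilde w_{i,r})\le P_r-D_r+a. \tag{2}$$

If $\mu>0$, Young's inequality gives

$$\zeta_{i,r}\|w\|\le\frac{\mu\|w\|^2}{2R}+\frac{R\zeta_{i,r}^2}{2\mu}\le\frac{V_i(w)}R+\frac{R\zeta_{i,r}^2}{2\mu}.$$

By Lemma 2 and (2), Lemma 3 applies with $\kappa=R\zeta^2/(2\mu)=\Delta/(2(R-1))$. If $\mu=0$, then $R=1$ or $\zeta=0$, and it applies with $\kappa=0$. Since $P_1\le\Delta$, in both cases

$$P_r+a\le2e\Delta,\qquad\sum_rD_r\le2e\Delta/\rho .$$

Now use $\|\nabla F_i(w)\|^2\le2\|\nabla V_i(w)\|^2+4\mu V_i(w)$. The output has the law of $w_{i,r,k}$ for uniform $r\le R$ and $k<J$. Therefore

$$\mathcal E\le\frac{4}{\eta RJ}\cdot\frac{2e\Delta}\rho+8e\mu\Delta .$$

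Finally, $8e/\rho<35$ and $8e<22$. □

**Theorem 1 (Stationarity rate without an error floor).** *Let Assumptions 1–4 hold, and let $T\ge2$ and $1\le R\le K$ be integers. Set $J=\lfloor T/2\rfloor$ and $\eta=\min\{1/(2L),\sqrt{\Delta/(2L\sigma^2RJ)}\}$. Then each client evaluates at most $T$ gradients in expectation, and*

$$\mathcal E\le210\,\Phi(RT)+22R(R-1)\zeta^2 .$$

*The best choice of $R$ therefore gives $\mathcal E\le210\,\mathcal R$, where*

$$\mathcal R:=\min_{1\le R\le K}\{\Phi(RT)+R(R-1)\zeta^2\}\le\Phi(T).$$

*Proof.* Apply Lemma 4 with $\beta=0$ and $\nu=\sigma$. Its first term is at most $70\,\Phi(RJ)$, and $J\ge T/3$. □

**Remark 1 (Closed form).** Up to universal constants,

$$\mathcal R\asymp\Phi(KT)+\min\{\Phi(T),X\},\qquad X=\Big(\frac{\zeta L\Delta}T\Big)^{2/3}+\Big(\frac{\zeta L\Delta\sigma^2}T\Big)^{2/5}. \tag{3}$$

This is immediate for $\zeta=0$. Otherwise, weighted AM–GM gives $\Phi(xT)+x^2\zeta^2\ge X/2$ for all $x>0$, which yields the lower estimate. For the upper estimate, $x=\sqrt X/\zeta$ satisfies $\Phi(xT)\le X$. Take the better of $R=1$ and $R=\min\{K,\lceil x\rceil\}$.

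**Remark 2 (Comparison at equal computation).** At $T=Kt$, the expression in (1) is at least $\Phi(T)+\zeta^2$. So Theorem 1 is never worse in order. For sufficiently small $\zeta$, it reaches the same accuracy with order $K$ times fewer gradients.

### 4.3 Rounds and individual guarantees

Our first variant uses the same resources as (1).

**Proposition 1 (Same rounds, smaller variance).** *Let Assumptions 1–4 hold with fixed neighbor sets, and let $\|\nabla F_i\|\le G$. Fix $\delta\in(0,1)$, $\ell=\lceil\log_2(NK/\delta)\rceil$, an integer $1\le R\le K/\ell$, and $t\ge2R$. In $t$ request–reply rounds, with at most $K$ evaluations per client per round, one can attain*

$$\mathcal E\le\frac{280L\Delta}t+140\sqrt{\frac{L\Delta\sigma^2}{RKt}}+70R^2\zeta^2+\delta G^2 .$$

*Proof.* In every run, replace $g_i$ by the average of $R$ samples from each neighbor, evaluated at $i$'s iterate. Then $\beta=\zeta$ and $\nu^2=\sigma^2/(RK)$. Set $J=\lfloor t/(2R)\rfloor$, so that $RJ\ge t/4$, and

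$$\eta=\min\Big\{\frac1{2L},\ \frac{\Delta}{2RJ\zeta^2},\ \sqrt{\frac{\Delta}{4L\nu^2RJ}}\Big\}.$$

If all requests are served, Lemma 4 gives the first three terms.

In a handoff stage, the number of active clients listing a given client is $\mathrm{Bin}(K,1/K)$. It exceeds $\ell$ with probability at most $1/(\ell+1)!\le2^{-\ell}$. So, with probability at least $1-\delta$, no client is ever overloaded and each handoff step fits in one round. Each final step takes $R$ rounds. The total is $(2R-1)J\le t$.

Overloaded clients answer excess requests with zero. This changes the execution with probability at most $\delta$, at a cost of at most $\delta G^2$. □

**Proposition 2 (Every client).** *Let Assumptions 1–3 hold, with $\zeta_{i,r}\le\zeta$ for all $i,r$. For each $\epsilon>0$, a variant using only model exchange attains $\mathbb E\|\nabla F_i(\hat w_i)\|^2\le121\epsilon^2$ for every $i$. Its expected number of evaluations, averaged over clients, is*

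$$O\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(1+\frac{L\Delta}{\epsilon^2}\min\Big\{1,\frac1K+\frac\zeta\epsilon\Big\}\Big)\Big).$$

The proof is in Appendix B.

### 4.4 Optimality

An *algorithm with budget $T$* may be centralized and randomized, and it knows the overlay. It adaptively queries any client's stochastic gradient at any point, making at most $NT$ queries in expectation.

**Theorem 2 (Matching lower bound).** *There is a universal $c>0$ such that the following hold for all $L,\Delta>0$, all $\sigma,\zeta\ge0$, and all positive integers $K,T$.*

*(a) Suppose $T\ge\max\{K,K^3\sigma^2/(L\Delta)\}$. There are a dimension and a fixed undirected $K$-regular overlay, with loops allowed, on which every algorithm with budget $T$ has $\mathcal E\ge c\,\mathcal R$ for some instance satisfying Assumptions 1–4.*

*(b) Suppose $K\ge2$ and $T\ge\sigma^2/(L\Delta)$. There are a dimension and fixed, unbalanced neighbor sets of size $K$ on which every such algorithm has $\mathcal E\ge c\,\Phi(T)$ for some instance satisfying Assumptions 1, 2 and 4 with $\zeta=0$.*

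The proof is in Appendix A.

**Remark 3 (One gradient per round).** Remark 1 of [1] suggests that (1) carries over to a protocol with no gradient evaluations on behalf of neighbors. A mismatch bound alone cannot justify this when each client evaluates one gradient per round. Take $L=\Delta=\sigma=1$, $t=T\ge K^3$, and $\zeta^2=(KT)^{-1/2}$. Then (1) is $O(K^{-1/2}T^{-1/2})$, while Theorem 2 and (3) force error $\Omega(K^{-1/10}T^{-1/2})$.

## 5 Conclusion

On balanced overlays, uniform neighbor-average alignment lets clients share descent even when they cannot share a solution. Passing warm starts attains the minimax gradient complexity for the budgets covered by Theorem 2. Smaller budgets, rates for individual overlays, and adaptation to unknown $\zeta$ remain open.

## A Lower Bound for Neighbor-Aligned Overlays

We construct aligned functions whose approximate stationary points lie at well-separated sites. We then add one common function that hides an independent hard problem at each site. Being common to all clients, it leaves the mismatch unchanged.

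### A.1 The chain function

For $s\in\mathbb R^q$, let

$$C(s)=-\psi(1)\phi(s_1)+\sum_{j=2}^q\big[\psi(-s_{j-1})\phi(-s_j)-\psi(s_{j-1})\phi(s_j)\big].$$

Here $\phi(x)=\sqrt e\int_{-\infty}^xe^{-u^2/2}du$. Also $\psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$, and $\psi(x)=0$ otherwise. We cite three facts from [16, Lemma 2], which builds on [15]:

- $C$ is $152$-smooth.
- $\|\nabla C\|_\infty\le23$.
- If $|s_q|\le1$, some $j$ has $|s_j|\le1$ and $|\nabla_jC(s)|>1$.

Each product $\psi\phi$ lies in $[0,12]$, so $|C|\le12q$.

Let $\pi(s)$ be the last index with $|s_j|>1/4$, or $0$ if there is none. All summands after number $\pi(s)+1$ vanish near $s$. So $C(s)$ and $\nabla C(s)$ are unchanged if coordinates after $\pi(s)+1$ are zeroed, and $\nabla C(s)$ vanishes on those coordinates.

Let $\bar s$ keep only the first $\pi(s)$ coordinates of $s$, and let $\Gamma(s)$ keep only the first $\pi(s)$ coordinates of $\nabla C(\bar s)$. The sums $C(s)$ and $C(\bar s)$ differ in at most one product. The vectors $\nabla C(s)$ and $\Gamma(s)$ differ only in coordinates $\pi(s)$ and $\pi(s)+1$. Thus

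$$|C(s)-C(\bar s)|\le12,\qquad\|\nabla C(s)-\Gamma(s)\|^2\le46^2+23^2=2645. \tag{4}$$

Put $b=230\sqrt q$, $\gamma(y)=\sqrt{1+\|y\|^2/b^2}$, and $\varrho(y)=y/\gamma(y)$. For $U\in\mathbb R^{D\times q}$ with orthonormal columns, define $Q_U(y)=C(U^\top\varrho(y))$.

The Jacobian of $\varrho$ is $(I-\varrho\varrho^\top/b^2)/\gamma$, whose norm is at most $1/\gamma$. Differentiating again shows that it is $6/b$-Lipschitz. So $Q_U$ is $153$-smooth and $\|\nabla Q_U\|\le23\sqrt q/\gamma$.

Let $h_b\ge0$ be the Huber function with $h_b(0)=0$ whose gradient is the projection onto the ball of radius $b$. Writing $s=U^\top\varrho(y)$, we claim

$$|s_q|\le1\quad\Longrightarrow\quad\|\nabla Q_U(y)+\nabla h_b(y)/5\|\ge1/2. \tag{5}$$

If $\|y\|\ge b/2$, the norm is at least $23\sqrt q\,(1-2/\sqrt5)>1/2$. Otherwise $\gamma\le\sqrt5/2$. Take $j$ from the third cited fact. The component along column $j$ of $U$ is

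$$\gamma^{-1}\big(\nabla_jC(s)-s_j\langle s,\nabla C(s)\rangle/b^2\big)+\gamma s_j/5 .$$

Since $|\langle s,\nabla C(s)\rangle|\le b^2/20$, its magnitude is at least $\frac{19}{20}\cdot\frac2{\sqrt5}-\frac{\sqrt5}{10}>\frac12$.

### A.2 One hard problem per site

**Lemma 5 (Separated sites).** *Let $f_1,\dots,f_N$ be $1$-smooth, with $f_i(0)-\inf f_i\le A$. Let the sites $z_1,\dots,z_M$ have pairwise distances at least $72q$. Suppose at least $N/2$ clients are assigned to sites, equally many to each. Suppose also that $\|\nabla f_i(v)\|\ge2$ whenever $v$ is at distance at least $18q$ from the site of an assigned client $i$.*

*Let $p\in(0,1]$ satisfy $64NTp\le Mq$. Then there is a family of instances $F_i(v,y)=f_i(v)+H(v,y)$ with smoothness $160$, gaps at most $A+24q$, and variance at most $2646(1-p)/p$, such that every algorithm with budget $T$ has $\mathcal E\ge1/16$ on one of them.*

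*Proof.* **(i) Objectives.** Let $\omega(x)=1-3x^2+2x^3$ on $[0,1]$, extended by $1$ on the left and $0$ on the right. Put $\chi(v)=\omega(\|v\|/(18q)-1)$. Then $\|\nabla\chi\|\le1/(12q)$, and $\chi$ is $6/(18q)^2$-smooth. Draw $U_1,\dots,U_M$ independently and uniformly among $D\times q$ matrices with orthonormal columns, and set

$$H(v,y_1,\dots,y_M)=\sum_{a=1}^M\big[\chi(v-z_a)Q_{U_a}(y_a)+h_b(y_a)/5\big].$$

Say that $v$ *touches* site $a$ if $\|v-z_a\|<36q$. A point touches at most one site, and only that site's bump contributes. Hence $\|\nabla_vH\|\le1$ and $H(0)-\inf H\le24q$. The product rule bounds the smoothness of $F_i$ by

$$1+153+\frac{2\cdot23\sqrt q}{12q}+\frac{72q}{(18q)^2}+\frac15<160 .$$

**(ii) Oracles.** Form $g^0$ from the chain-rule formula for $\nabla F_i$ by replacing $C(s)$ with $C(\bar s)$ and $\nabla C(s)$ with $\Gamma(s)$. A query draws a fresh $\xi\sim\mathrm{Bernoulli}(p)$ and returns

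$$g^0+(\xi/p)(\nabla F_i-g^0).$$

This is unbiased. By (4), $\|\nabla F_i-g^0\|^2\le2646$, which gives the variance bound.

**(iii) Information.** Stop the algorithm after $8NT$ queries, with arbitrary outputs if it has not finished. By Markov's inequality, this changes its execution with probability at most $1/8$.

Define an *ideal* execution with the same random seed and coins $\xi$. Initially all columns are hidden. A query that touches $a$ and has $\xi=1$ reveals the next column of $U_a$, if one remains. Each query is then answered as though all still-hidden columns were zero.

In the ideal execution, given the history and the revealed columns, each hidden column is uniform on the unit sphere of a subspace of dimension at least $D-q$. Call the execution *good* if, whenever a query or output is chosen, every hidden column $u$ of every $U_a$ satisfies $|\langle u,\varrho(y_a)\rangle|\le1/4$. Since $\|\varrho\|\le b$, Chebyshev's inequality bounds the probability of failure by

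$$(8NT+N)Mq\cdot\frac{16b^2}{D-q}.$$

Choose $D$ to make this at most $1/8$.

Consider a query in a good execution that touches a site with $k$ previously revealed columns. Then $\pi(s)\le k$. By Section A.1, the true answer is unchanged when columns after $k+\xi$ are zeroed. By induction, the stopped and ideal executions coincide.

**(iv) Error.** The expected number of revealed columns is at most $8NTp\le Mq/8$. So the expected fraction of fully revealed sites is at most $1/8$.

Pick an assigned client $i$ uniformly, and let $a$ be its site. With probability at least $5/8$, the actual execution equals a good ideal one in which the last column of $U_a$ stays hidden. On that event, consider the client's output $(v,y)$.

- If $\|v-z_a\|\ge18q$, then $\|\nabla_vF_i\|\ge2-1=1$.
- Otherwise $\chi(v-z_a)=1$, and (5) gives $\|\nabla_{y_a}F_i\|\ge1/2$.

Averaged over the matrices, $\mathcal E\ge\frac12\cdot\frac58\cdot\frac14>\frac1{16}$. Some fixed choice of matrices therefore has this error. □

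### A.3 An overlay with separated but aligned clients

The next construction uses the classical averaging and pigeonhole arguments of the geometry of numbers.

**Lemma 6 (Overlay).** *For positive integers $K,n$, there is an undirected $K$-regular graph, with loops allowed, whose vertices carry unit vectors satisfying*

$$\|x_i-x_j\|\ge\frac1{6n}\quad(i\ne j),\qquad\Big\|x_i-\frac1K\sum_{j\in S_i}x_j\Big\|\le\frac{20}{n^2}.$$

*It has $N\le2(2n)^k$ vertices, where $k=\max\{4,\lceil\log_2K\rceil\}$.*

*Proof.* Take a prime $N\in[(2n)^k,2(2n)^k]$, and write $|x|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. For $\alpha\in\mathbb Z_N^k$ and $j\in\mathbb Z_N$, define

$$x_j=k^{-1/2}\big(e^{2\pi\mathrm i\,j\alpha_l/N}\big)_{l\le k}\in\mathbb C^k\cong\mathbb R^{2k}.$$

Let $\delta=1/(24n)$ and choose $\alpha$ uniformly. For $j\ne0$, the residues $j\alpha_l$ are independent and uniform, and $\mathbb Ee^{-|j\alpha_l/N|_{\mathbb T}/\delta}\le2\delta+1/N$. Since $N\ge16n$,

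$$\Pr\Big[\sum_l|j\alpha_l/N|_{\mathbb T}\le k\delta\Big]\le\big(e(2\delta+1/N)\big)^k\le(0.4/n)^k .$$

The union of these events over $j\ne0$ has probability at most $2(0.8)^k<1$. Fix an $\alpha$ outside it. From $|e^{2\pi\mathrm ix}-1|\ge4|x|_{\mathbb T}$ and Cauchy–Schwarz, distinct vectors are at least $4\delta$ apart.

Now divide $[0,1)^k$ into $n^k$ equal cubes. One cube contains $j\alpha/N \bmod 1$ for at least $2^k\ge K$ residues $j$. Taking differences shows that the symmetric set

$$\{j:\ |j\alpha_l/N|_{\mathbb T}\le1/n\text{ for all }l\}$$

has at least $K$ elements. It contains $0$, and $N$ is odd, so it has a symmetric subset $S$ of size exactly $K$. Put $S_i=i+S$.

By symmetry, neighbor averaging multiplies coordinate $l$ by $\frac1K\sum_{j\in S}\cos(2\pi j\alpha_l/N)$. This number lies in $[1-2\pi^2/n^2,1]$, which proves the second inequality. □

### A.4 Proof of Theorem 2

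For an integer $n\ge1$ with $T\ge\max\{n,n^3\sigma^2/(L\Delta)\}$, set

$$m=\min\Big\{T,\sqrt{\frac{L\Delta T}{n\sigma^2}}\Big\}\ge n,\qquad q=\lceil128m\rceil,\qquad p=\frac q{128T}\le1 .$$

We apply Lemma 5 to three families. Each satisfies its budget condition and has total gaps at most $6720qn$.

**(i) Separated, aligned clients.** Take the overlay of Lemma 6, and put $B=108n$ and $Z=4qB$. Define

$$\lambda(u)=\min\{u,B-2\}+\min\{(u-Z+2)_+,4\},\qquad f_i(v)=\int_0^{\|v\|}\lambda(u)\,du-B\langle x_i,v\rangle .$$

The function $\lambda$ is nondecreasing and $1$-Lipschitz, with $\lambda(0)=0$ and $\lambda(Z)=B$. So $f_i$ is convex, $1$-smooth, and minimized at $z_i=Zx_i$. These $M=N$ sites are at least $Z/(6n)=72q$ apart.

Suppose $\|\nabla f_i(v)\|<2$. Then $|\lambda(\|v\|)-B|<2$, so $|\|v\|-Z|<2$. The triangle inequality also gives $B\,\|v/\|v\|-x_i\|<4$. Hence $\|v-z_i\|<2+4Z/B\le18q$, as Lemma 5 requires.

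Since $q\ge n$, the total gap is at most $B^2/2+2Z+24q\le6720qn$. The objectives differ only in their linear terms, so the mismatch is at most $20B/n^2=2160/n$.

**(ii) Identical clients.** Take $n=N=K$, let every client list all clients, and put $f_i=h_2$. Use one site at $0$, with chain length $Kq$ in place of $q$. The mismatch is zero and the gap is at most $24Kq$.

**(iii) Unbalanced clients.** Take $n=1$ and $f_i(v)=\|v-z_i\|^2/(18q)$. Form $2K+1$ groups of $K$ clients. Members of group $a$ list their own group and have $z_i=216q\,e_a$.

For each pair $a<a'$, add a client that lists $\lceil K/2\rceil$ members of group $a$ and $\lfloor K/2\rfloor$ members of group $a'$. Its center $z_i$ is the average of their centers. The mismatch is zero.

The added clients make up half of the network, and we use their centers as sites. Both averaging weights are at least $1/3$, so the sites are at least $72q$ apart. The gradient condition is immediate, and the total gap is at most $2592q+24q$.

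**Scaling.** Replace each $F_i$ by

$$w\mapsto\frac{160\epsilon^2}L\,F_i\Big(\frac{Lw}{160\epsilon}\Big),\qquad\text{where}\quad\epsilon^2\le\frac{L\Delta}{C_0qn},\quad C_0=160\cdot6720 .$$

The new functions are $L$-smooth and have gaps at most $\Delta$. Gradients, oracle answers and mismatches are multiplied by $\epsilon$. If $m=T$, the variance is zero. Otherwise it is at most

$$\frac{2646\epsilon^2}p\le\frac{2646\cdot128\,L\Delta T}{C_0q^2n}\le\sigma^2 .$$

Lemma 5 gives $\mathcal E\ge\epsilon^2/16$. Moreover, $q\le129m$ implies $L\Delta/(qn)\ge\Phi(nT)/258$.

Take $\epsilon$ as large as allowed, also imposing $\epsilon\le n\zeta/2160$ in family (i). For a universal $c'>0$, the three families give the lower bounds

$$c'\min\{\Phi(nT),n^2\zeta^2\},\qquad c'\Phi(KT),\qquad c'\Phi(T).$$

The third proves (b).

For (a), let $R$ be the largest integer in $[1,K]$ with $R(R-1)\zeta^2\le\Phi(RT)$. Then $\mathcal R\le2\Phi(RT)$. If $R=K$, use family (ii). Otherwise use family (i) with $n=R+1$, for which

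$$n^2\zeta^2>\Phi(nT)\ge\Phi(RT)/2\ge\mathcal R/4 .$$

This proves (a). □

## B Proof of Proposition 2

**Protocol.** Take

$$R=\max\{1,\min\{K,\lfloor\epsilon/\zeta\rfloor\}\},\qquad\Omega(w)=\epsilon\sqrt{\|w\|^2+\epsilon^2/L^2},$$

with $R=K$ if $\zeta=0$. This regularizer is $L$-smooth, and its gradient has norm at most $\epsilon$. Use batches of size $m=1+\lfloor\sigma^2/\epsilon^2\rfloor$, so that batch means have variance at most $\epsilon^2$.

Keep the handoff stages and redefine a run as follows. At step $k\ge1$, compute six independent batch estimates of $\nabla V_i(w_k)$. Let $y_k$ be the median of the norms of the first five. Use the sixth for a step of size $1/(2L)$. Stop at the first $\tau$ with

$$\sum_{k\le\tau}y_k^2\le20\epsilon^2\tau .$$

A handoff run offers $w_{\tau+1}$. The final run outputs a uniform choice among $w_1,\dots,w_\tau$.

Let $e_k=y_k-\|\nabla V_i(w_k)\|$. The event $|e_k|>x\epsilon$ requires three inaccurate estimates, so its conditional probability is at most $10x^{-6}$. Integrating bounds the conditional second and fourth moments by $6\epsilon^2$ and $21\epsilon^4$.

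**Work.** Put $\tau_n=\min\{\tau,n\}$. The stopping rule gives

$$20\epsilon^2(\tau_n-1)\le2\sum_{k\le\tau_n}\big(\|\nabla V_i(w_k)\|^2+e_k^2\big).$$

The event $\{\tau\ge k\}$ is determined before step $k$. Hence $\mathbb E\sum_{k\le\tau_n}\|\nabla V_i(w_k)\|^2\ge(4\mathbb E\tau_n-10)\epsilon^2$. Summing Lemma 1 gives

$$\mathbb EV_i(w_{\tau_n+1})\le V_i(w_1)-\frac{\epsilon^2}{4L}(3\mathbb E\tau_n-10).$$

Since $V_i\ge0$, the time $\tau$ is integrable. By Fatou's lemma and monotone convergence, the same inequality holds for $\tau$.

Let $\bar\tau_r$ be the client-averaged expected length of a run from the stage-$r$ starting points. For $R\ge2$ we have $\zeta\|w\|\le V_i(w)/R$. So Lemmas 2 and 3 apply with

$$D_r=\frac{3\epsilon^2\bar\tau_r}{4L},\qquad a=\frac{5\epsilon^2}{2L},\qquad\kappa=0,\qquad P_1\le\Delta+\frac{\epsilon^2}L .$$

They give $\frac1R\sum_r\bar\tau_r=O(1+L\Delta/(R\epsilon^2))$. The expected work per client is, on average, at most $6m(1/K+1/R)\sum_r\bar\tau_r$. The stated count follows from $R\le K$ and $1/R\le\min\{1,1/K+2\zeta/\epsilon\}$.

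**Accuracy.** Fix any client and starting point. Let $Y_k$ be $e_k^2$ minus its conditional mean, and put $M_n=\sum_{k\le n}Y_k/k$. Doob's inequality gives

$$\mathbb E\sup_n|M_n|\le2\sqrt{21\pi^2/6}\;\epsilon^2<12\epsilon^2 .$$

Summation by parts gives $|\frac1n\sum_{k\le n}Y_k|\le2\sup_j|M_j|$. Hence $\mathbb E\sup_n\frac1n\sum_{k\le n}e_k^2\le30\epsilon^2$. The stopping rule now yields

$$\mathbb E\|\nabla V_i(\hat w_i)\|^2\le40\epsilon^2+60\epsilon^2=100\epsilon^2 .$$

Since $\|\nabla\Omega\|\le\epsilon$, Minkowski's inequality gives $\mathbb E\|\nabla F_i(\hat w_i)\|^2\le121\epsilon^2$. □
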